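# Constant Regret in Linear MDPs: A Short Proof without Eigenvalue Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Papini et al. (2021) showed that ELEANOR and LSVI-UCB have constant regret when the features of the optimal policy span all reachable features, a condition known as UniSOFT. We give a short proof of this theorem, with bounds that match or improve the original ones. We show that a mistake in episode $K$ forces a large expected bonus in every earlier episode, which the elliptical potential forbids for large $K$. The argument needs no matrix concentration, no lower bound on the design matrix, and no preliminary regret bound. We also give a short proof that UniSOFT is necessary in low-rank MDPs. For arbitrary dynamics, we show that the published necessity statement is false and identify the exact condition.

## 1 Introduction

In Reinforcement Learning (RL), two feature maps can describe the same problem exactly and still require very different amounts of exploration. In the best case, acting optimally reveals everything the agent needs, and the regret eventually stops growing. Papini, Tirinzoni, Pacchiano, Restelli, Lazaric and Pirotta (2021), cited below as [P21], made this precise for Markov Decision Processes (MDPs) with linear structure. Their main result is that optimistic algorithms have constant regret under the UniSOFT condition [P21, Thm. 19, instantiated in Thms. 8 and 9].

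Their proof starts from an anytime regret bound. Matrix Azuma converts it into a lower bound on the design matrix by a possibly indefinite matrix. An analysis of eigenspaces and a Kantorovich-type inequality then show that the confidence intervals shrink. For LSVI-UCB, the final rate also uses the logarithmic regret theorem of He et al. (2021). All of these steps can be avoided. App. A discusses related work and the ideas we borrow.

**Contributions.** **1)** We prove the constant-regret theorem for the whole class of algorithms considered in [P21], using a coupling with the optimal policy and one scalar potential bound. The complete argument is App. B.1. **2)** For both algorithms, we remove one of the two terms in the bound on the last suboptimal episode. For LSVI-UCB, we also improve the remaining term and save a factor of the horizon in the regret. **3)** We prove the converse for low-rank MDPs, give a three-state counterexample to the general converse [P21, Thm. 5], and replace it with an equivalence. We do not revisit representation selection.

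## 2 Preliminaries

Consider an MDP with measurable state space $\mathcal S$, finite action set $\mathcal A$, horizon $H$, mean rewards $r_h$, transitions $p_h$ and initial distribution $\mu$. Policies are deterministic, their value functions $Q_h^\pi,V_h^\pi$ take values in $[0,H]$, and $\pi^\star$ is optimal. We write $P_hV(s,a)=\int V\,\mathrm dp_h(\cdot|s,a)$.

In episode $k$, the agent sees $s_1^k\sim\mu$, chooses a policy $\pi^k$, and observes a trajectory $(s_h^k,a_h^k)_{h\le H}$. The observed rewards $y_h^k$ have conditionally $1$-sub-Gaussian noise. The regret is
$$R(K)=\sum_{k=1}^K\big(V_1^\star-V_1^{\pi^k}\big)(s_1^k).$$

**Linear Representation.** The agent knows features $\phi_h(s,a)\in\mathbb R^d$ of norm at most $1$. We consider two models, with the normalizations of Zanette et al. (2020), rescaled to values in $[0,H]$, and of Jin et al. (2020).

**Assumption 1 (Bellman Closure).** There are compact sets $\Theta_h\subset\mathbb R^d$, with $\Theta_{H+1}=\{0\}$, on which $|\phi_h^\top\theta|\le H$ and $\|\theta\|\le H\sqrt d$. For $\theta\in\Theta_{h+1}$ and $V=\max_a\phi_{h+1}(\cdot,a)^\top\theta$, there is $\theta_h(V)\in\Theta_h$ with $r_h+P_hV=\phi_h^\top\theta_h(V)$.

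**Assumption 2 (Low-Rank MDP).** We have $r_h=\phi_h^\top\theta_h$ and $p_h(\cdot|s,a)=\phi_h(s,a)^\top\nu_h(\cdot)$, where $\|\theta_h\|\le\sqrt d$ and $\|\int V\mathrm d\nu_h\|\le\sqrt d\,\|V\|_\infty$. In this case we set $\theta_h(V)=\theta_h+\int V\mathrm d\nu_h$.

**Assumption 3 (Gap).** There is $\Delta\in(0,H]$ such that $V_h^\star(s)-Q_h^\star(s,a)\ge\Delta$ whenever $a\ne\pi_h^\star(s)$.

**Algorithms.** Write $\phi_h^i=\phi_h(s_h^i,a_h^i)$. The design matrix, the width and the ridge estimate are
$$\Lambda_h^k=I+\sum_{i<k}\phi_h^i(\phi_h^i)^\top,\qquad w_h^k(s,a)=\|\phi_h(s,a)\|_{(\Lambda_h^k)^{-1}},$$
$$\widehat\theta_h^k(V)=(\Lambda_h^k)^{-1}\sum_{i<k}\phi_h^i\big(y_h^i+V(s_{h+1}^i)\big).$$
Both algorithms are greedy with respect to estimates $\overline Q_h^k$. Let $\overline V_h^k=\max_a\overline Q_h^k(\cdot,a)$ and $\overline V_{H+1}^k=0$. Let $\delta\in(0,1)$, let $\iota_k=\log(2dHk/\delta)$, and let $c$ be a large enough absolute constant.

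- LSVI-UCB uses $\beta_k=c\,dH\sqrt{\iota_k}$ and sets $\overline Q_h^k=\min\{H,\ \phi_h^\top\widehat\theta_h^k(\overline V_{h+1}^k)+\beta_kw_h^k\}$.
- ELEANOR uses $\beta_k=cH\sqrt{d\log(2dk)+\log(H/\delta)}$ and sets $\overline Q_h^k=\phi_h^\top\overline\theta_h$. The parameters $\overline\theta_h\in\Theta_h$ jointly maximize $\overline V_1^k(s_1^k)$ subject to $\|\overline\theta_h-\widehat\theta_h^k(\overline V_{h+1}^k)\|_{\Lambda_h^k}\le\beta_k$ for all $h$.

These radii have the same order as in [P21]. The constant $c$ only serves to make the usual confidence event hold (App. D).

## 3 Constant Regret under UniSOFT

Let $\mathbb E_\star$ denote expectation along a trajectory of $\pi^\star$, and define
$$\Lambda_h^\star=\mathbb E_\star\big[\phi_h(s_h,a_h)\phi_h(s_h,a_h)^\top\big],\qquad U_h=\operatorname{Im}\Lambda_h^\star .$$
Let $\lambda_+$ be the smallest nonzero eigenvalue among these matrices, and let $d_+=\max_h\dim U_h$. Since $\operatorname{tr}\Lambda_h^\star\le1$,
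$$d_+\le\min\{d,\ 1/\lambda_+\}.\tag{1}$$

**Assumption 4 (UniSOFT).** For every stage $h$, every state $s$ in the set $\mathcal S_h$ of states reachable at that stage, and every action $a$, we have $\phi_h(s,a)\in U_h$.

For countable $\mathcal S$, this is the span condition of [P21]. For general $\mathcal S$, we read it as saying that $\phi_h(s_h,a_h)\in U_h$ almost surely under every policy. We then let $\mathcal S_h$ be the set of states from which no policy has positive probability of meeting a feature outside these subspaces. In both cases, $\mu(\mathcal S_1)=1$ and $p_h(\mathcal S_{h+1}|s,a)=1$ for all $s\in\mathcal S_h$ and all $a$.

### 3.1 UniSOFT is Sufficient

Let $\kappa$ be the last episode with positive regret, with $\kappa=1$ if there is none. Below, $O$ hides absolute constants, and $\widetilde O$ also hides logarithms of $d,H,1/\lambda_+,1/\Delta$ and $1/\delta$.

**Theorem 5.** *Under Asm. 1, 3 and 4, with probability at least $1-3\delta$, ELEANOR satisfies, for all $K$,*
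$$R(K)=O\Big(H^2\sqrt{d\,d_+\,\kappa\,\iota_\kappa\log(1+\kappa)}\Big),\qquad \kappa=\widetilde O\Big(\frac{d\,d_+H^4}{\Delta^2\lambda_+^2}\Big).$$

**Theorem 6.** *Under Asm. 2, 3 and 4, with probability at least $1-3\delta$, LSVI-UCB satisfies, for all $K$,*
$$R(K)=O\Big(\frac{d^2d_+H^4}{\Delta}\,\iota_\kappa\log(1+\kappa)\Big),\qquad \kappa=\widetilde O\Big(\frac{d^2d_+H^4}{\Delta^2\lambda_+}\Big).$$

By (1), these results imply Theorems 8 and 9 of [P21], as Tab. 1 shows.

| | [P21] | This work, using (1) |
|---|---|---|
| ELEANOR, $\kappa$ | $\max\Big\{\frac{d^2H^4}{\lambda_+^2},\frac{dH^4}{\Delta^2\lambda_+^3}\Big\}$ | $\frac{dH^4}{\Delta^2\lambda_+^3}$ |
| ELEANOR, regret | $dH^2\sqrt\kappa$ | $dH^2\sqrt\kappa$ |
| LSVI-UCB, $\kappa$ | $\max\Big\{\frac{d^3H^4}{\lambda_+^2},\frac{d^2H^4}{\Delta^2\lambda_+^3}\Big\}$ | $\frac{d^2H^4}{\Delta^2\lambda_+^2}$ |
| LSVI-UCB, regret | $d^3H^5/\Delta$ | $d^3H^4/\Delta$ |

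*Table 1: Bounds up to logarithmic factors that do not depend on $K$.*

We display a factor $\log(1+\kappa)$ that [P21] absorbs into the symbol $\lesssim$. Their proof for ELEANOR contains the same factor. Their proof for LSVI-UCB contains the logarithm of its own leading term, which bounds $\log(1+\kappa)$ up to a constant factor and an additive $O(\log(1/\lambda_+))$.

Both theorems follow from one result about optimistic algorithms. Let $m_h^k=\sup_{s\in\mathcal S_h,\,a}w_h^k(s,a)$ be the largest reachable width.

**Assumption 7.** The algorithm is greedy with respect to $\overline Q_h^k$, the radii $\beta_k$ are nondecreasing, and $C\ge0$ is a constant. With probability at least $1-\delta$, the history before every episode $k$ is such that, whichever $s_1^k\in\mathcal S_1$ is drawn, the following hold for all $h$ and $s\in\mathcal S_h$:

- **(a)** $\overline V_1^k(s_1^k)\ge V_1^\star(s_1^k)$.
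- **(b)** $|\overline V_h^k(s)|\le H$, and $\overline V_h^k(s)\le\big(r_h+P_h\overline V_{h+1}^k+2\beta_kw_h^k\big)(s,\pi_h^k(s))$.
- **(c)** $V_h^\star(s)-\overline V_h^k(s)\le2C\beta_k\sum_{i=1}^Hm_i^k$.

This covers the class of [P21, Asm. 16], with $C=\max_hC_h/2$ in their notation. Boundedness of the estimates is implicit in their use of Azuma's inequality.

**Theorem 8.** *Let $\Gamma_K=16\beta_K^2H^2d_+\log(1+K)+18H^4\log(2K^2/\delta)$. Under Asm. 3, 4 and 7, with probability at least $1-3\delta$, the following hold for all $K$.*

1. *We have $R(K)\le\sqrt{K\Gamma_K}$. If episode $K$ has positive regret, then $K\lambda_+^2\Delta^2\le(2+C)^2\,\Gamma_K$.*
2. *Suppose $C=0$. Then $R(K)\le\Gamma_K/\Delta$. If episode $K$ has positive regret, then $K\lambda_+\Delta^2\le\Gamma_K$.*

For logarithmic radii, $\Gamma_K=o(K)$, so $\kappa$ is at most a deterministic constant. Any anytime regret bound $g$ then gives $R(K)\le R(\kappa)\le g(\kappa)$, which is the conclusion of [P21, Thm. 19].

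**Proof sketch of Thm. 8.** A mistake in episode $K$ requires the largest possible bonus to be at least of order $\Delta$. Widths only decrease, so they were at least as large in all earlier episodes. By UniSOFT, $\pi^\star$ would have collected an expected bonus of order $\lambda_+\Delta$ in each of them. The learner collects a comparable amount: it either follows $\pi^\star$ or makes a mistake, and by optimism the expected bonus pays for the mistakes. But the bonuses of $K$ episodes sum to only about $\sqrt K$. The full proof is in App. B.

### 3.2 When UniSOFT is Necessary

Here we use the setting of [P21, Thm. 5]. The MDP $M$ has finitely many states, arbitrary dynamics, unique optimal actions, and rewards $\phi_h^\top\theta_h$ with $\mathcal N(0,1)$ noise. The class $\mathcal M$ consists of the MDPs obtained from $M$ by changing the vectors $\theta_h$ arbitrarily, so values need not lie in $[0,H]$. Consider the condition
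$$\Psi_h^\pi:=\mathbb E_\pi[\phi_h(s_h,a_h)]\in U_h\quad\text{for all }\pi\text{ and }h.\tag{2}$$

**Theorem 9.**

1. *If (2) fails, every algorithm with expected regret $o(K)$ on each member of $\mathcal M$ has $R(K)\to\infty$ almost surely in $M$.*
2. *UniSOFT implies (2). The two are equivalent if $p_h=\phi_h^\top\nu_h$ for all $h$, or if $\pi^\star$ visits every reachable state at every stage.*
3. *If (2) holds, some algorithm has bounded expected regret in $M$, and expected regret at most $c_{M'}\sqrt K$ in each $M'\in\mathcal M$, with $c_{M'}$ independent of $K$.*

Parts 1 and 2 show that UniSOFT is necessary in low-rank MDPs. App. E gives an MDP with Bellman closure that satisfies (2) but not UniSOFT. By part 3, Theorem 5 of [P21] is therefore false in its stated generality. Step 2 of its proof infers the failure of (2) from one reachable feature outside $U_h$, but such features can cancel in expectation.

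**Proof sketch of Thm. 9.** If (2) fails, we move $\theta_h$ orthogonally to $U_h$ until $\pi^\star$ becomes suboptimal. Episodes that follow $\pi^\star$ leave the likelihood ratio of the two models unchanged. An algorithm that can settle on $\pi^\star$ in one model can therefore do so in the other, where this costs linear regret. If (2) holds, runs of $\pi^\star$ suffice to test whether any policy's value has changed. See App. C.

## 4 Conclusions

Constant regret under UniSOFT follows from the monotonicity of the widths and the elliptical potential, once the learner is coupled with the optimal policy. The spanning condition is used to compare the largest width with the average width under $\pi^\star$, so the growth of the design matrix never has to be estimated. We do not know whether ELEANOR enjoys the better dependence on $\lambda_+$ obtained here for LSVI-UCB.

# Appendix

## A Related Work

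The spanning condition originates in contextual bandits (Hao et al., 2020; Papini et al., 2021b). Besides [P21], versions of it give constant regret in bilinear MDPs (W. Zhang et al., 2023) and in representation learning (Tirinzoni et al., 2022; Sturm and Tschiatschek, 2025). To our knowledge, these analyses all proceed through the growth of the design matrix. W. Zhang et al. (2024) obtain high-probability constant regret without UniSOFT, using a different, multi-phase algorithm. Their result does not cover ELEANOR or LSVI-UCB. It is compatible with Thm. 9, because a guarantee with fixed failure probability does not imply sublinear expected regret.

Several of our ingredients are known. Stopping at the first suboptimal action is used by Dann et al. (2021) in tabular MDPs. H. Zhang et al. (2026) use it for LSVI-UCB++, where they obtain a leading regret term of order $d^2H^3/\Delta$. The agreement of the learner's and the optimal trajectory laws up to the first mistake appears in [P21, Lem. 30]. The potential bound and the confidence sets are standard (Abbasi-Yadkori et al., 2011; Jin et al., 2020; Zanette et al., 2020). Comparing a final bonus with all earlier ones is familiar from reward-free exploration (Wang et al., 2020). Our contribution is to combine these ideas in Steps 2 and 3 of App. B.1, which replace the spectral analysis.

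For the converse, the choice of an indistinguishable alternative follows Graves and Lai (1997), and Boone (2023, Prop. 21) gives an almost-sure likelihood-ratio argument for multi-armed bandits. Part 3 of Thm. 9 follows the principle that regret can be bounded when the optimal action certifies its own optimality (Lattimore and Munos, 2014).

## B UniSOFT is Sufficient: Proofs of Section 3.1

### B.1 Proof of Theorem 8

Along a trajectory of a policy $\pi$, let $T$ be the first stage at which $a_h\ne\pi_h^\star(s_h)$, and let $G=(V_T^\star-V_T^\pi)(s_T)$. If there is no such stage, set $T=\infty$ and $G=0$.

**Lemma 10 (First mistake).** *Fix the initial state $s_1$. Then $G\ge\Delta\mathbf 1\{T<\infty\}$ and $(V_1^\star-V_1^\pi)(s_1)=\mathbb E_\pi G$. Moreover, every $[0,1]$-valued function $Y$ of the trajectory satisfies*
$$\mathbb E_\star Y\le\mathbb E_\pi\big[Y\mathbf 1\{T=\infty\}\big]+\mathbb P_\pi(T<\infty).$$

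*Proof.* The first claim follows from $V_T^\pi(s_T)\le Q_T^\star(s_T,a_T)$. For the others, run $\pi$ and $\pi^\star$ together until their actions differ. They collect the same rewards before stage $T$, and their expected remaining rewards differ by $G$. If $T=\infty$, the two trajectories coincide. ∎

Let $\mathbb E_k$ and $\mathbb P_k$ refer to the trajectory $(s_h,a_h)_h$ of episode $k$, including its initial state, given the first $k-1$ episodes. For a fixed $K$ and $k\le K$, define the bonus of that trajectory by
$$B_k=\min\Big\{2\beta_K\Big(H\sum_{h=1}^Hw_h^k(s_h,a_h)^2\Big)^{1/2},\ 3H^2\Big\}.$$

**Lemma 11 (Potential).** *With probability at least $1-2\delta$, for all $K$,*
$$\sum_{k\le K}\mathbb E_k[B_k^2]\le\Gamma_K\qquad\text{and}\qquad\sum_{k\le K}\mathbb E_k[B_k^2\mid s_1^k]\le\Gamma_K .$$

*Proof.* Let $x=w_h^k(s_h^k,a_h^k)^2\in[0,1]$. Then $x\le2\log(1+x)=2\log(\det\Lambda_h^{k+1}/\det\Lambda_h^k)$. The matrix $\Lambda_h^{K+1}-I$ has rank at most $d_+$ and norm at most $K$, so $\det\Lambda_h^{K+1}\le(1+K)^{d_+}$. Summing over $k$ and $h$ gives
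$$\sum_{k\le K}B_k^2\le8\beta_K^2H^2d_+\log(1+K).$$

Let $Z_k=B_k^2/(9H^4)\in[0,1]$. Since $e^{-z}\le1-z/2$ on $[0,1]$, we have $\mathbb E_ke^{-Z_k}\le e^{-\mathbb E_kZ_k/2}$. Hence $\exp\sum_{k\le K}(\frac12\mathbb E_kZ_k-Z_k)$ has mean at most $1$. By Markov's inequality, except with probability $\delta/(2K^2)$,
$$\sum_{k\le K}\mathbb E_kZ_k\le2\sum_{k\le K}Z_k+2\log(2K^2/\delta).$$
The same argument applies with $s_1^k$ added to the conditioning. A union bound over both versions and all $K$ completes the proof. ∎

*Proof of Theorem 8.* Work on the events of Asm. 7 and Lem. 11, and fix $K$. Under $\mathbb E_k$, the variables $T$ and $G$ refer to $\pi^k$. By Lem. 10, the regret of episode $k$ is $\mathbb E_k[G\mid s_1]$.

**Step 1. The bonus pays for mistakes.** By (b), the residual $\overline V_i^k(s_i)-(r_i+P_i\overline V_{i+1}^k)(s_i,a_i)$ is at most $2\beta_Kw_i^k(s_i,a_i)$. It is also at most $3H$, because $r_i\ge-H$. By Cauchy–Schwarz, the residuals from any stage $h$ onward sum to at most $B_k$. Telescoping gives
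$$(\overline V_h^k-V_h^{\pi^k})(s_h)\le\mathbb E_k[B_k\mid s_1,\dots,s_h].\tag{3}$$
Taking $h=1$ and using (a),
$$\mathbb E_k[G\mid s_1]\le\mathbb E_k[B_k\mid s_1].\tag{4}$$
Cauchy–Schwarz and Lem. 11 now give $R(K)\le\sqrt{K\Gamma_K}$.

If $C=0$, then by (c) the left side of (3) is at least $G$ on the event $\{T=h\}$. This event is determined by $s_1,\dots,s_h$. Squaring, applying Jensen's inequality and summing over $h$, we obtain
$$\mathbb E_k[G^2\mid s_1]\le\mathbb E_k\big[B_k^2\mathbf 1\{T<\infty\}\mid s_1\big].\tag{5}$$
Since $\Delta G\le G^2$, Lem. 11 gives $R(K)\le\Gamma_K/\Delta$.

**Step 2. A late mistake makes all earlier bonuses large.** Let $b_k=2\beta_K\big(H\sum_h(m_h^k)^2\big)^{1/2}$. Then $B_k\le b_k$, and $b_k$ is nonincreasing in $k$ because $\Lambda_h^k\preceq\Lambda_h^{k+1}$.

Suppose that episode $K$ has positive regret. Then $\pi^K$ makes a mistake with positive probability. At that mistake, (c) and (3) give $\Delta\le G\le(1+C)b_K$. Hence $b_k\ge\Delta/(1+C)$ for every $k\le K$. Define the following function of the trajectory:
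$$Y_k=\frac{\sum_hw_h^k(s_h,a_h)^2}{\sum_h(m_h^k)^2}\in[0,1].$$
Since $B_k=\min\{b_k\sqrt{Y_k},\,3H^2\}$ and $\Delta\le H$,
$$\Delta\sqrt{Y_k}\le(1+C)B_k\qquad\text{for all }k\le K.\tag{6}$$

**Step 3. Using UniSOFT.** A reachable feature $x$ lies in $U_h$ and has norm at most $1$, so $\lambda_+xx^\top\preceq\Lambda_h^\star$. Take the trace against $(\Lambda_h^k)^{-1}$, and then the supremum over $x$. This gives $\lambda_+(m_h^k)^2\le\mathbb E_\star[w_h^k(s_h,a_h)^2]$, with $\Lambda_h^k$ held fixed. Thus $\mathbb E_\star Y_k\ge\lambda_+$, and Lem. 10, averaged over $s_1\sim\mu$, yields
$$\lambda_+\le\mathbb E_k\big[Y_k\mathbf 1\{T=\infty\}\big]+\mathbb P_k(T<\infty).\tag{7}$$

Multiply (7) by $\Delta$. By (6) and $Y_k\le\sqrt{Y_k}$, the first term is then at most $(1+C)\mathbb E_kB_k$. By (4), the second is at most $\mathbb E_kG\le\mathbb E_kB_k$. Therefore
$$\lambda_+\Delta\le(2+C)\,\mathbb E_kB_k .$$
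Squaring, summing over $k\le K$ and applying Lem. 11 proves part 1.

If $C=0$, multiply (7) by $\Delta^2$ instead. By (6) and (5),
$$\lambda_+\Delta^2\le\mathbb E_k\big[B_k^2\mathbf 1\{T=\infty\}\big]+\mathbb E_k\big[B_k^2\mathbf 1\{T<\infty\}\big]=\mathbb E_k[B_k^2].$$
Summing over $k\le K$ proves part 2. ∎

### B.2 Proof of Theorems 5 and 6

By Lem. 13 below, Asm. 7 holds with $C=1$ for ELEANOR and with $C=0$ for LSVI-UCB. Their radii give, respectively,
$$\Gamma_K=O\big(d\,d_+H^4\iota_K\log(1+K)\big)\qquad\text{and}\qquad\Gamma_K=O\big(d^2d_+H^4\iota_K\log(1+K)\big).$$
By Thm. 8, an episode $K$ with positive regret satisfies $K\le A\,\iota_K\log(1+K)$. Here $A$ is a constant multiple of $d\,d_+H^4/(\Delta^2\lambda_+^2)$ for ELEANOR and of $d^2d_+H^4/(\Delta^2\lambda_+)$ for LSVI-UCB.

Let $\ell=\log(2+A\iota_1)$. Since $\iota_K\log(1+K)=O(\iota_1\sqrt K)$, we first get $\log(1+K)=O(\ell)$. Substituting back gives $K=O(A\ell(\iota_1+\ell))$, so $\kappa=\widetilde O(A)$. Finally, $R(K)\le R(\kappa)$ for every $K$, and Thm. 8 bounds $R(\kappa)$ by $\sqrt{\kappa\Gamma_\kappa}$ and $\Gamma_\kappa/\Delta$, respectively. ∎

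## C When UniSOFT is Necessary: Proof of Theorem 9

**Part 1.** Choose $\pi$ and $h$ with $\Psi_h^\pi\notin U_h$, and let $v\ne0$ be the component of $\Psi_h^\pi$ orthogonal to $U_h$. Define $M'$ by replacing $\theta_h$ with $\theta_h+tv$. This raises the expected return of $\pi$ by $t\|v\|^2$ and leaves the rewards along $\pi^\star$ unchanged. Let $g(s)\ge0$ be the regret of $\pi^\star$ in $M'$ from the initial state $s$. For large $t$, we have $\mathbb E_\mu g>0$.

Call episode $k$ *clean* if $\pi^k$ has zero regret in $M$ from $s_1^k$. By Lem. 10, a clean episode almost surely follows $\pi^\star$. Its regret in $M'$ is therefore $g(s_1^k)$. It also leaves the likelihood ratio unchanged: if $L_k>0$ is the density of the first $k$ episodes under $M'$ with respect to $M$, then $L_k=L_{k-1}$.

Suppose that $R(K)$ stays bounded in $M$ with positive probability. The regret of one episode takes finitely many values. So, for some $n$, the event $E$ that all episodes after $n$ are clean has $\mathbb P_M(E)>0$. Then
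$$\mathbb P_{M'}(E)=\lim_{K\to\infty}\mathbb E_M\big[L_K\mathbf 1\{\text{episodes }n+1,\dots,K\text{ are clean}\}\big]=\mathbb E_M[L_n\mathbf 1_E]>0.$$
On $E$, the law of large numbers gives $R(K)/K\to\mathbb E_\mu g>0$ in $M'$. By Fatou's lemma, the expected regret in $M'$ is not $o(K)$.

**Part 2.** UniSOFT implies (2) by averaging. Conversely, assume (2), and let $\rho_h^\star$ be the law of $s_h$ under $\pi^\star$. If $\rho_h^\star(s)>0$, changing $\pi_h^\star(s)$ to $a$ changes the expected feature at stage $h$ by
$$\rho_h^\star(s)\big(\phi_h(s,a)-\phi_h(s,\pi_h^\star(s))\big).$$
Hence $\phi_h(s,a)\in U_h$ for all $a$. This proves UniSOFT when $\pi^\star$ visits every reachable state.

When $p_h=\phi_h^\top\nu_h$, we show by induction that it does. The claim is clear for $h=1$. Suppose it holds at stage $h$, so that all reachable features at that stage lie in $U_h$. If $\rho_{h+1}^\star(s')=0$, then $\phi_h(s,\pi_h^\star(s))^\top\nu_h(s')=0$ whenever $\rho_h^\star(s)>0$. Thus $\nu_h(s')\perp U_h$, and $s'$ is unreachable at stage $h+1$.

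**Part 3.** View the finitely many policies as bandit arms with sub-Gaussian returns. We use the following fallback rule. In its $t$-th round, it plays an arm with fewer than $\sqrt t$ pulls if there is one, and otherwise the empirically best arm. In $K$ rounds it makes $O(\sqrt K)$ forced pulls. Its greedy choice in round $t$ is wrong with probability $O(e^{-\gamma\sqrt t})$, so its expected regret is $O(\sqrt K)$. In this part, $\gamma>0$ and the implied constants may depend on the instance.

The algorithm runs in phases. Phase $n$ starts with one test episode of $\pi^\star$. Let $z_{h,n}$ be the average of $\phi_h(y_h-\phi_h^\top\theta_h)$ over the $n$ test episodes so far, where $\theta_h$ is the parameter of $M$. If $\max_h\|z_{h,n}\|\le n^{-1/4}$, the test passes and the algorithm plays $\pi^\star$ for $n$ more episodes. Otherwise it runs the next $n$ rounds of the fallback rule.

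Under true parameters $\theta'$, the vector $z_{h,n}$ is an average of i.i.d. sub-Gaussian vectors with mean $\Lambda_h^\star(\theta_h'-\theta_h)$. There are two cases.

- If all these means vanish, as they do in $M$, then $\theta_h'-\theta_h\perp U_h$ for all $h$. By (2), every policy has the same expected return as in $M$, so $\pi^\star$ has zero regret. The test fails with probability $O(e^{-\gamma\sqrt n})$, and $\sum_nne^{-\gamma\sqrt n}<\infty$. The expected regret is bounded.
- Otherwise, the test passes with probability $O(e^{-\gamma n})$, so passed tests contribute bounded expected regret. The test episodes and the fallback rule each contribute $O(\sqrt K)$. ∎

## D Auxiliary Results

This appendix verifies the standard confidence properties that [P21] imports from Jin et al. (2020) and Zanette et al. (2020). We follow their covering arguments, with anytime radii. Neither the gap nor UniSOFT is used.

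**Proposition 12** (Abbasi-Yadkori et al., 2011, Thm. 1). *Let $x_i\in\mathbb R^d$ be predictable, and let $\eta_i$ be adapted and conditionally $\sigma$-sub-Gaussian. Let $\Lambda=I+\sum_{i<k}x_ix_i^\top$. With probability at least $1-\delta'$,*
$$\Big\|\sum_{i<k}x_i\eta_i\Big\|_{\Lambda^{-1}}^2\le\sigma^2\big(\log\det\Lambda+2\log(1/\delta')\big).$$

**Lemma 13.** *Asm. 7 holds with $C=1$ for ELEANOR under Asm. 1, and with $C=0$ for LSVI-UCB under Asm. 2.*

*Proof.* We define deterministic function classes $\mathcal V_h^k$, with $\mathcal V_{H+1}^k=\{0\}$. For ELEANOR, $\mathcal V_h^k$ consists of the functions $\max_a\phi_h(\cdot,a)^\top\theta$ with $\theta\in\Theta_h$. For LSVI-UCB, it consists of the functions
$$\max_a\big(\phi_h(\cdot,a)^\top u+\|D\phi_h(\cdot,a)\|\big)\ \text{ clipped to }[0,H],\qquad\|u\|\le2H\sqrt d+\beta_k,\quad\|D\|_F\le\sqrt d\,\beta_k .$$
These functions are $1$-Lipschitz in each parameter. By the volume bound, each class contains an $(H/k)$-net for the sup norm of size at most $N_k$, where, respectively,
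$$\log N_k=d\log(1+2k\sqrt d)\qquad\text{and}\qquad\log N_k=(d+d^2)\log\big(1+4k\sqrt d\,(2+\beta_k/H)\big).$$

*The confidence event.* For $V\in\mathcal V_{h+1}^k$, the noise $\eta_i(V)=y_h^i+V(s_{h+1}^i)-(r_h+P_hV)(s_h^i,a_h^i)$ is conditionally $2H$-sub-Gaussian, and
$$\Lambda_h^k\big(\widehat\theta_h^k(V)-\theta_h(V)\big)=\sum_{i<k}\phi_h^i\eta_i(V)-\theta_h(V).$$
Apply Prop. 12 to each net point with $\delta'=\delta/(2Hk^2N_k)$. Replacing $V$ by its nearest net point changes the sum by at most $2H$ in norm. Also, $\|\theta_h(V)\|\le2H\sqrt d$. Hence, with probability at least $1-\delta$, for all $k$, $h$ and $V\in\mathcal V_{h+1}^k$,
$$\|\widehat\theta_h^k(V)-\theta_h(V)\|_{\Lambda_h^k}\le2H\sqrt{d\log k+2\log(2Hk^2N_k/\delta)}+2H+2H\sqrt d\le\beta_k.\tag{8}$$
The last inequality holds for large $c$. For LSVI-UCB, this is because $\log N_k=O(d^2(\iota_k+\log c))$. For each $k$, statement (8) involves only the first $k-1$ episodes, so what follows holds for every initial state of episode $k$.

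*LSVI-UCB.* We show by backward induction that $\overline V_h^k\in\mathcal V_h^k$ and $\overline V_h^k\ge V_h^\star$. If this holds at stage $h+1$, then (8) gives
$$\min\{H,\ r_h+P_h\overline V_{h+1}^k\}\le\overline Q_h^k\le r_h+P_h\overline V_{h+1}^k+2\beta_kw_h^k .$$
The left inequality implies $\overline Q_h^k\ge Q_h^\star\ge0$. By (8), $\|\widehat\theta_h^k(\overline V_{h+1}^k)\|\le2H\sqrt d+\beta_k$, so $\overline V_h^k\in\mathcal V_h^k$ with $D=\beta_k(\Lambda_h^k)^{-1/2}$. This closes the induction and proves (a), (b) and (c) with $C=0$.

*ELEANOR.* By Bellman closure, the vectors $\theta_h(V_{h+1}^\star)\in\Theta_h$ represent $Q^\star$. By (8) they are feasible, which gives (a). For the selected parameters, the constraint and (8) give
$$\big|\overline Q_h^k-r_h-P_h\overline V_{h+1}^k\big|\le2\beta_kw_h^k .$$
Together with $\overline\theta_h\in\Theta_h$, this proves (b). It also gives
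$$\sup_{\mathcal S_h}\big(V_h^\star-\overline V_h^k\big)\le2\beta_km_h^k+\sup_{\mathcal S_{h+1}}\big(V_{h+1}^\star-\overline V_{h+1}^k\big).$$
Iterating over the stages proves (c) with $C=1$. ∎

## E Example: Constant Regret without UniSOFT

Let $H=d=2$, $\mathcal S=\{0,+1,-1\}$ and $\mathcal A=\{1,\tfrac12\}$, with initial state $0$. From any state, action $1$ leads to state $0$, and action $\tfrac12$ leads to $+1$ or $-1$ with equal probability. The features and reward parameters are
$$\phi_1(s,a)=\phi_2(0,a)=(a,0),\qquad\phi_2(\pm1,a)=\big(\tfrac a2,\pm\tfrac12\big),\qquad\theta_1=(0,0),\quad\theta_2=(1,0).$$
Action $1$ is the unique optimal action everywhere, so $U_1=U_2=\mathbb R\times\{0\}$. The features $\phi_2(\pm1,a)$ are reachable and lie outside $U_2$, so UniSOFT fails. Their second coordinates cancel in expectation under every policy, so (2) holds.

The MDP also has Bellman closure, with $\Theta_1=\Theta_2$ the ball of radius $2$. Indeed, take $\theta=(x,y)\in\Theta_2$, and let $m=\max\{x,x/2\}$ and $V=\max_a\phi_2(\cdot,a)^\top\theta$. Then $V(0)=m$ and $V(\pm1)=(m\pm y)/2$. Hence
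$$(r_1+P_1V)(s,a)=am=\phi_1(s,a)^\top(m,0).$$
By part 3 of Thm. 9, some algorithm has bounded expected regret on this MDP and sublinear expected regret on all of $\mathcal M$.
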